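# The price of not knowing the model order when predicting at new inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The extra-sample criteria XAIC and FAIC are built on a quantity $\kappa$ whose mean is the risk of a correct linear model at a new input. We ask whether this risk can be attained without knowing which of a sequence of nested models is correct, when the inputs are iid from an arbitrary unknown distribution. We show that no function of $\mathrm E\kappa$ can be guaranteed, and that the optimal guarantee has order $\mathrm E[\kappa\log(e+\kappa/n)]$. It is attained by a combination of least squares predictions that depends on the test input. The logarithm has sharp constant 2 and is paid only at inputs of very high leverage. When those are negligible, the method attains the minimax risk of the true model with a leading constant that tends to 1 as the order grows. No moment, small-ball or boundedness conditions are needed. If the input distribution is known, the logarithm moves outside the expectation. If the noise variance is unknown, it becomes a power, whose exponent we determine.

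## 1 INTRODUCTION

Suppose we have nested linear models $\mathcal M_0\subset\dots\subset\mathcal M_K$, where $\mathcal M_j$ has $j$ coefficients, and $n$ training points generated from an unknown $\mathcal M_k$. We want to predict almost as well as someone who was told $k$. If predictions are scored on the training inputs, AIC does this up to a constant factor, whatever those inputs are (Birgé and Massart, 2001).

Van Ommen (2014) stressed that new inputs behave differently, even when they are iid with the training inputs. The variance of a model's prediction at $x$ is governed by an input-dependent quantity $\kappa$, which on average exceeds the number of coefficients. He put $\kappa$ into AIC's penalty to obtain XAIC. Evaluating it at a single test input gives the *focused* criterion FAIC, which he expected to protect against the rare but large losses caused by overfitting far from the data.

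His theorems concern the estimation of each model's error. We ask about the error of the resulting prediction: *how close can any method come to the extra-sample error of the true model, for all input distributions at once?* The difficulty is that the risks of the larger models can be arbitrarily large, or infinite, while that of the true model is small.

### 1.1 DEGREES OF KNOWLEDGE OF THE TEST INPUT

Scale the squared risk so that least squares in $\mathcal M_k$ has risk $\mathrm E\kappa_k$. Require of a method that its risk on pure noise be bounded over all input distributions. The best distribution-free guarantee for $\mathcal M_k$ then depends on what the method may use.

| Available when combining the models | Order of the best guarantee |
|---|---|
| Training data only (AIC, BIC, Bayesian model averaging) | none in terms of the law of $\kappa_k$ |
| Also the test input (as in FAIC) | $\mathrm E[\kappa_k\log(e+\kappa_k/n)]$ |
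| Also the input distribution (as in XAIC) | $\mathrm E\kappa_k\,\log(e\,\mathrm E\kappa_k)$ |

So focus does give the expected protection. XAIC and FAIC themselves can be worse than these bounds by polynomial factors.

### 1.2 EARLIER EXTRA-SAMPLE GUARANTEES

For a single model, Mourtada (2022, Theorem 1) proved that $\mathrm E\kappa_k$ is the exact minimax risk for every nondegenerate input distribution with finite second moments. We study adaptation to that benchmark. Risk bounds for model selection with random inputs typically restrict the inputs or the regression function. Baraud (2002) uses bounds on the input density and on sup-norms within the models, and Verzelen (2010) assumes Gaussian inputs.

Forster and Warmuth (2002) and Mourtada et al. (2021) allow arbitrary inputs. Their bounds scale with a bound on $\mathrm E[y^2\mid x]$, so they are not uniform over a linear model. Rosset and Tibshirani (2020) and Rabinowicz and Rosset (2020) develop further estimators of extra-sample error. We know of no earlier result that adapts to $\mathrm E\kappa_k$ with leading constant 1 for arbitrary larger models, or that identifies the distribution-free price of adaptation.

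### 1.3 CONTENTS

Section 2 defines the method and gives the upper and lower bounds. Section 3 treats the other two rows of the table, and Section 4 compares the method with XAIC and FAIC. Section 5 discusses related techniques and misspecification, and Section 6 concludes. The proofs are in the supplementary material.

## 2 MATCHING THE TRUE MODEL'S EXTRA-SAMPLE ERROR

### 2.1 PRELIMINARIES

The design vectors $x_1,\dots,x_n$ and the test input $x$ are iid from a distribution $P$ on $\mathbb R^K$, with $K\le n$. The outputs are $y_i=f(x_i)+\sigma z_i$, with standard Gaussian $z_i$ independent of each other and of the inputs. The variance is known except in Section 2.3. Model $\mathcal M_j$ consists of the linear functions of the first $j$ entries, and $\mathcal M_0=\{0\}$. We make two assumptions throughout.

**Assumption 1.** The $n\times K$ design matrix $X$ has rank $K$ almost surely.

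**Assumption 2.** The true function $f$ lies in $\mathcal M_k$ for some unknown $k\le K$.

Let $\hat y_j$ be the least squares prediction of $\mathcal M_j$ at $x$, and $\mathrm{RSS}_j$ its residual sum of squares. Let $X_{[j]}$ and $x_{[j]}$ denote the first $j$ columns and entries. Define the *leverage* $\ell_j$ of the test input and its rescaling $\kappa_j$ by
$$\ell_j=x_{[j]}^\top(X_{[j]}^\top X_{[j]})^{-1}x_{[j]},\qquad \kappa_j=n\ell_j .$$
The risk of a prediction $\hat y$ is
$$R(P,f)=\frac n{\sigma^2}\,\mathrm E(\hat y-f(x))^2 .$$
For known variance, this is van Ommen's scaled extra-sample error averaged over the inputs, up to an additive constant. The risk of $\hat y_k$ is $\mathrm E\kappa_k$.

The ratio $\ell_j/(1+\ell_j)$ is a diagonal entry of the rank-$j$ hat matrix of all $n+1$ inputs. Exchangeability therefore gives the well-known identity
$$\mathrm E\frac{\ell_j}{1+\ell_j}=\frac j{n+1}.\tag{1}$$
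By Jensen's inequality, $\mathrm E\kappa_j\ge nj/(n+1-j)\ge j$.

We write $\mathrm E[W;G]$ for $\mathrm E[W\mathbf 1_G]$. The letter $C$ denotes universal constants.

### 2.2 MAIN RESULTS

For $1\le m\le K$, put
$$q_m=(m+1)^3(1+\ell_m),\qquad t_m=2\log q_m,\qquad w_m=\sigma\sqrt{\ell_mt_m}.$$
The *clipped predictor* is computed in two steps.

1. For all $0\le j<m\le K$, test $\mathcal M_j$ against $\mathcal M_m$ with the usual $\chi^2$ test on $\mathrm{RSS}_j-\mathrm{RSS}_m$, at level $q_m^{-3}$. Let $\hat k$ be the smallest index such that no $\mathcal M_j$ with $j\ge\hat k$ is rejected.
2. Set $g_{\hat k}=\hat y_{\hat k}$. For $m=\hat k+1,\dots,K$, let $g_m$ be the point of $[\hat y_m-w_m,\hat y_m+w_m]$ nearest to $g_{m-1}$. Predict $g_K$.

The first step looks at global fit. The second lets each larger model correct the prediction at $x$ when it has strong evidence against it. The result is a convex combination of the $\hat y_j$.

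**Theorem 1.** *For every $P$, the clipped predictor has $R(P,0)\le3$. For all $1\le k\le K$, $f\in\mathcal M_k$ and $\lambda\in[1,k]$,*
$$\sqrt{R(P,f)}\le\sqrt{\mathrm E\kappa_k}+\sqrt{\mathrm E[\kappa_kt_k;\,\ell_k>\lambda]}+C\lambda k^{1/4}\log^{5/4}(k+1).\tag{2}$$

The right side involves neither $f$ nor any model larger than $\mathcal M_k$. The cutoff $\lambda$ appears only in the analysis. To interpret (2), define
$$\Psi_k=\mathrm E[\kappa_k\log(1+\kappa_k/n)].$$

**Corollary 2.** *For $k\ge1$ and $f\in\mathcal M_k$, the clipped predictor satisfies the following.*

*(a) $R(P,f)\le C(\mathrm E\kappa_k+\Psi_k)$.*

*(b) For every $\epsilon>0$, $R(P,f)\le(2+\epsilon)\Psi_k+C_{k,\epsilon}$, where the constant depends only on $k$ and $\epsilon$.*

*(c) There is a universal sequence $\delta_k\to0$ such that $R(P,f)\le(1+\delta_k)\mathrm E\kappa_k$ whenever $\mathrm E\ell_k^2\le k^{1/6}\,\mathrm E\ell_k$.*

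Part (c) allows $k$ to be proportional to $n$. For example, if the first $k$ entries are centred Gaussian, then $\mathrm E\ell_k^2/\mathrm E\ell_k=(k+2)/(n-k-3)$, and the other entries may be anything.

To illustrate (a), take the polynomial models of all degrees below $n$. A constant function is then predicted with mean squared error at most $C\sigma^2/n$ under every continuous input distribution. This includes Cauchy inputs, for which every nonconstant least squares fit has infinite risk.

If a single model must be chosen at each $x$, take the one whose prediction is nearest to $g_K$. Its error is at most $2|g_K-f(x)|+|\hat y_k-f(x)|$, so (a) also holds for a focused selection rule.

The next theorem shows that the logarithmic term is necessary. Put $\rho=(n-2)/(n-k-1)$.

**Theorem 3.** *(a) Fix $1\le k\le K\le n$ with $n\ge k+4$. There is a sequence of input distributions along which $\mathrm E\kappa_k$ is bounded and $\Psi_k\to\infty$, with the following property. Every method that does not use $P$ and has $\sup_PR(P,0)<\infty$ satisfies, along this sequence,*
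$$\sup_{f\in\mathcal M_k}R(P,f)\ge\Big(\frac2\rho-o(1)\Big)\Psi_k .$$
*This remains true if the method receives any fixed number of additional unlabelled inputs.*

*(b) There is no method, even one using $P$, and no constant $M$ such that for all $n,K,k,P$ and $f\in\mathcal M_k$,*
$$R(P,f)\le M\big(1+\mathrm E\kappa_k+\mathrm E[\kappa_kt_k;\,\ell_k>k]\big).$$

By (a), no function of the minimax risk can bound the risk of an adaptive method. We have $\rho=1$ for $k=1$, and $\rho\to1$ as $n\to\infty$ for each $k$. So the constant 2 in Corollary 2(b) is optimal for every $k$.

The zero model plays no special role here. The proof of (a) uses only distributions that share one law of $\kappa_{k-1}$. Any finite guarantee for $\mathcal M_{k-1}$ in terms of that law therefore leads to the same conclusion.

### 2.3 UNKNOWN VARIANCE

Let $K<n$ and $\nu_m=n-m$. Use $F$ tests in the first step, and in the second use
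$$t_m=\nu_m\big(q_m^{2/\nu_m}-1\big),\qquad w_m^2=\ell_mt_m\,\mathrm{RSS}_m/\nu_m .$$
As $\nu_m\to\infty$, this $t_m$ tends to $2\log q_m$. For fixed $\nu_m$ it grows as a power of the leverage, and that power is necessary.

**Theorem 4.** *(a) For all $P$ and $\sigma$, the modified predictor has $R(P,0)\le3$. For $k\ge1$ and $f\in\mathcal M_k$,*
$$\sqrt{R(P,f)}\le\sqrt{\mathrm E\kappa_k}+\sqrt{\mathrm E[\kappa_kt_k]}+3 .$$
*If $k\le n/2$, then (2) also holds, with the new $t_k$.*

*(b) Let $n\ge k+4$. Suppose a method uses neither $P$ nor $\sigma$, and that $\sup_{P,\sigma}R(P,0)<\infty$. Then for $\sigma=1$ and some $c>0$, eventually along the sequence of Theorem 3(a),*
$$\sup_{f\in\mathcal M_k}R(P,f)\ge c\,\mathrm E\big[\kappa_k^{1+2/(n-k)}\big]\to\infty .$$

## 3 MORE AND LESS KNOWLEDGE OF THE TEST INPUT

### 3.1 A KNOWN INPUT DISTRIBUTION

A method that sees one extreme test input cannot tell how rare it is, so it must be as cautious as if such inputs were common. Knowing $P$ removes this problem.

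**Proposition 5.** *Replace $1+\ell_m$ in the definition of $q_m$ by $\min\{1+\ell_m,\mathrm E\kappa_m/m\}$. Then Theorem 1 and Corollary 2 still hold. In addition, for $k\ge1$ and $f\in\mathcal M_k$,*
$$R(P,f)\le C\,\mathrm E\kappa_k\log(e\,\mathrm E\kappa_k),\qquad R(P,f)\le(2+\epsilon)\,\mathrm E\kappa_k\log\mathrm E\kappa_k+C_{k,\epsilon}.$$
*Conversely, let $n\ge k+4$. There is a sequence of distributions with $\mathrm E\kappa_k\to\infty$ along which every method with $\sup_PR(P,0)<\infty$, even one using $P$, has*
$$\sup_{f\in\mathcal M_k}R(P,f)\ge(2/\rho-o(1))\,\mathrm E\kappa_k\log\mathrm E\kappa_k .$$

### 3.2 NONFOCUSED METHODS

AIC, BIC, cross-validation and the posterior mean under any prior all predict $x^\top\hat\mu$, with $\hat\mu$ computed from the training data alone. No such method has a guarantee of the above kind. Shamir (2015) proved a related impossibility for linear predictors in a setting with bounded outputs.

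**Proposition 6.** *Let $k\ge1$ and $n\ge k+4$. There is a distribution $P_0$ with $\mathrm E\kappa_k^2<\infty$ such that every method of this form has either $\sup_PR(P,0)=\infty$ or $\sup_{f\in\mathcal M_k}R(P_0,f)=\infty$.*

## 4 XAIC AND FAIC VS CLIPPING ($\kappa$ VS $\log\kappa$)

FAIC minimizes $\mathrm{RSS}_j/\sigma^2+j+\kappa_j$. XAIC, given $P$, replaces $\kappa_j$ by its average over the test input. A one-dimensional example shows that penalties linear in $\kappa$ are too strong.

**Proposition 7.** *Let $K=1$, $n\ge2$ and $L\ge1$. Let the input equal $\sqrt{nL}$ with probability $1/n$, and $1$ otherwise. Then $L/4\le\mathrm E\kappa_1\le2L$, and the risks satisfy:*

| Method | $R(P,0)$ | $\sup_{f\in\mathcal M_1}R(P,f)$ |
|---|---|---|
| AIC | $\ge L/10$ | $\le CL$ |
| XAIC | $\le3$ | $\ge L^2/10$ |
| FAIC | $\le3$ | $\ge nL^2/10$ |
| Clipped predictor | $\le3$ | $\le CL\log(2L)$ |

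*Every method with $R(P,0)\le3$ has $\sup_fR(P,f)\ge(\frac12-o(1))L\log L$ as $L\to\infty$, uniformly in $n$.*

Already for $L=1$, FAIC's worst-case mean squared error is at least $\sigma^2/10$ for every $n$. That of the clipped predictor is at most $C\sigma^2/n$.

## 5 DISCUSSION

### 5.1 RELATION TO POINTWISE ADAPTATION

Both steps of the method have a long history. Choosing an order by testing downwards goes back to Anderson (1962), and Baraud et al. (2003) combine families of $F$ tests. The clipping step is a form of Lepski's (1990) method, carried out by limited translation (Efron and Morris, 1971). Choosing a model for a particular target is the idea of Claeskens and Hjort (2003).

A logarithmic price for doing well at one parameter value is also known (Bickel, 1983; Brown and Low, 1996; Cai and Low, 2005), and our known-variance lower bounds rest on that trade-off. Larger prices under unknown variance appear in other problems in Baraud et al. (2009) and Verzelen (2012).

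Used at each $x$ separately, Lepski's method gives a bound that loses a factor $\log k$ even for well-behaved inputs. Theorem 1 avoids this by averaging over $x$ in two places. Identity (1) makes the average cost of overfitting summable for every $P$. A maximal leave-one-out inequality (Lemma 8) shows that all models with small in-sample bias also have small bias at new inputs of moderate leverage. The lemma extends the single-model leave-one-out technique of Forster and Warmuth (2002) to a model chosen from the data.

### 5.2 RELATION TO ORACLE INEQUALITIES

Baraud (2002) and Verzelen (2010) allow misspecified models, which we do not. Without conditions on the inputs, a comparison with the best least squares fit up to logarithmic factors is then impossible.

To see this, take the example of Section 4 with $\sigma=1$ and $\theta^2=L/n$. Compare $f_1(x)=\theta x$ with $f_0(x)=\theta\mathbf 1\{x=1\}$. Model $\mathcal M_1$ has risk at most $2L$ under $f_1$, and $\mathcal M_0$ has risk at most $L$ under $f_0$. With probability at least $1/(4n)$, the test input is the only one different from 1. On that event the data have the same law under both functions, while $f_1(x)-f_0(x)=L$. So every method has risk at least $L^2/16$ under one of them.

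## 6 CONCLUSIONS AND FUTURE WORK

Prediction within a known model requires $\kappa$ to be integrable. Distribution-free prediction with an unknown order requires control of $\kappa\log(1+\kappa/n)$, and a focused method needs nothing more.

One quantitative gap remains. Theorem 1 removes the logarithm for leverages below $k^{1/4-\epsilon}$, and Theorem 3(b) shows that it cannot be removed for all leverages below $k$. We have not determined the critical exponent. The thresholds were chosen to keep the proofs short and have not been tested experimentally. Non-nested families and non-Gaussian noise are also left open.

## References

Anderson, T. W. (1962). The choice of the degree of a polynomial regression as a multiple decision problem. *Ann. Math. Statist.* 33.

Baraud, Y. (2002). Model selection for regression on a random design. *ESAIM Probab. Stat.* 6.

Baraud, Y., Giraud, C. and Huet, S. (2009). Gaussian model selection with an unknown variance. *Ann. Statist.* 37.

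Baraud, Y., Huet, S. and Laurent, B. (2003). Adaptive tests of linear hypotheses by model selection. *Ann. Statist.* 31.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24.

Cai, T. T. and Low, M. G. (2005). On adaptive estimation of linear functionals. *Ann. Statist.* 33.

Claeskens, G. and Hjort, N. L. (2003). The focused information criterion. *J. Amer. Statist. Assoc.* 98.

Efron, B. and Morris, C. (1971). Limiting the risk of Bayes and empirical Bayes estimators, part I. *J. Amer. Statist. Assoc.* 66.

Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64.

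Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* 50. arXiv:1912.10754.

Mourtada, J., Vaškevičius, T. and Zhivotovskiy, N. (2021). Distribution-free robust linear regression. arXiv:2102.12919.

van Ommen, T. (2014). Combining predictions from linear models when training and test inputs differ. arXiv:1406.6200.

Rabinowicz, A. and Rosset, S. (2020). Assessing prediction error at interpolation and extrapolation points. *Electron. J. Stat.* 14.

Rosset, S. and Tibshirani, R. J. (2020). From fixed-X to random-X regression. *J. Amer. Statist. Assoc.* 115.

Shamir, O. (2015). The sample complexity of learning linear predictors with the squared loss. *J. Mach. Learn. Res.* 16.

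Verzelen, N. (2010). High-dimensional Gaussian model selection on a Gaussian design. *Ann. Inst. H. Poincaré Probab. Statist.* 46.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electron. J. Stat.* 6.

## SUPPLEMENTARY MATERIAL

By rescaling, we take $\sigma=1$ except where another value is stated. We write $\mathrm E'$ and $\Pr'$ for conditioning on all $n+1$ inputs.

### A UPPER BOUNDS

Write $X=\Phi\Gamma$, where $\Phi$ has orthonormal columns and $\Gamma$ is upper triangular, and put $a=\Gamma^{-\top}x$. Extend the columns of $\Phi$ to an orthonormal basis of $\mathbb R^n$. In this basis the outputs have coordinates $Z_i=\theta_i+\xi_i$. Given the inputs, the $\xi_i$ are independent standard Gaussians, and $\theta_i=0$ for $i>k$. Define
$$S_j=\sum_{i\le j}a_i\xi_i,\qquad b_j=\sum_{j<i\le k}a_i\theta_i,\qquad B_j=\sum_{j<i\le k}\theta_i^2 .$$
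Then
$$\hat y_j-f(x)=S_j-b_j,\qquad \ell_j=\sum_{i\le j}a_i^2,\qquad \mathrm{RSS}_j=\sum_{i>j}Z_i^2 .$$
Thus $b_j$ is the residual at $x$, and $B_j$ the residual sum of squares, when $\mathcal M_j$ is fitted to noiseless training outputs. Let $\Lambda=\{\ell_k\le\lambda\}$.

**Lemma 8.** *Let $k\ge1$, $T>0$ and $\beta_T=\max\{|b_j|:B_j\le T\}$. There is an event $\mathcal E$, determined by the inputs, such that*
$$\Pr(\Lambda\cap\mathcal E)\le\frac{2(1+\lambda)}{n+1},\qquad \mathrm E[\beta_T^2;\Lambda\setminus\mathcal E]\le\frac{2T(1+\lambda)^2(1+\log_2k)^2}{n+1}.$$

**Proof.** Put $N=n+1$ and $x_N=x$. Let $r_j\in\mathbb R^N$ be the residual vector when $\mathcal M_j$ is fitted to all of $f(x_1),\dots,f(x_N)$. The standard formulas for deleting one observation give
$$b_j=(1+\ell_j)r_{j,N},\qquad B_j=\|r_j\|^2-(1+\ell_j)r_{j,N}^2 .$$
Let $J$ be the least $j$ with $\|r_j\|^2\le2T$. Then $J\le k$, and $J$ is a symmetric function of the $N$ inputs. Set $\mathcal E=\{J\ge1,\ B_{J-1}\le T\}$.

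On $\Lambda\cap\mathcal E$ we have $(1+\lambda)r_{J-1,N}^2>\|r_{J-1}\|^2/2$. At most $2(1+\lambda)$ coordinates of a vector can satisfy this inequality. Exchangeability gives the first claim.

The $B_j$ are nonincreasing, so outside $\mathcal E$ the condition $B_j\le T$ implies $j\ge J$. Hence, on $\Lambda\setminus\mathcal E$,
$$\beta_T\le(1+\lambda)\max_{J\le j\le k}|r_{j,N}| .$$

We now use the Rademacher–Menshov argument. We have $r_j=\sum_{j<m\le k}(r_{m-1}-r_m)$, and the summands are orthogonal. At each scale $2^s\le k$, divide $(J,k]$ into blocks of length $2^s$, counting backwards from $k$. Each $r_j$ with $j\ge J$ is a sum of block sums, at most one from each of at most $1+\log_2k$ scales. At each scale, the squared norms of the block sums total at most $\|r_J\|^2$. Cauchy–Schwarz in each coordinate gives
$$\sum_{i=1}^N\max_{J\le j\le k}r_{j,i}^2\le(1+\log_2k)^2\|r_J\|^2\le2T(1+\log_2k)^2 .$$
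The $N$ summands have equal expectations, which proves the second claim. ∎

**Proof of Theorems 1 and 4(a).** Let $\hat\sigma_m^2$ be $1$ for known variance and $\mathrm{RSS}_m/\nu_m$ otherwise. The tests reject for large values of $(\mathrm{RSS}_j-\mathrm{RSS}_m)/\hat\sigma_m^2$, and $w_m^2=\hat\sigma_m^2\ell_mt_m$. We use only that the $q_m$ are determined by the inputs and satisfy
$$(m+1)^3\le q_m\le(m+1)^3(1+\ell_m),\qquad\sum_m\mathrm E[\ell_m/q_m]\le1/n .\tag{3}$$
The last bound follows from (1) and $\sum_{m\ge1}m/(m+1)^3<1/2$.

*Step 1: the cost of the larger models.* Put
$$D=\max_m(|S_m|-w_m)_+,\qquad O=|S_{\hat k}|\mathbf 1\{\hat k>k\}.$$
Let $\xi$ be standard Gaussian with density $\varphi$. For $s\ge0$,
$$\mathrm E(|\xi|-s)_+^2=2\int_0^\infty z^2\varphi(z+s)\,dz\le e^{-s^2/2}.$$
Given the inputs, $\mathrm{RSS}_m$ is independent of $S_m$ and stochastically at least $\chi^2_{n-m}$. So for both definitions of $t_m$,
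$$\mathrm E'(|S_m|-w_m)_+^2\le\ell_m\,\mathrm E'e^{-t_m\hat\sigma_m^2/2}\le\ell_m/q_m .$$

If $\hat k>k$, then the correct model $\mathcal M_{\hat k-1}$ was rejected against some $\mathcal M_m$ with $m\ge\hat k$. Sum over the at most $m$ tests against each $\mathcal M_m$. Cauchy–Schwarz and $\mathrm E'S_j^4=3\ell_j^2$ give
$$\mathrm E'O^2\le\sum_m m\sqrt3\,\ell_mq_m^{-3/2}\le\sqrt3\sum_m\ell_m/q_m .$$
By (3),
$$n\mathrm ED^2\le1,\qquad n\mathrm EO^2\le\sqrt3 .\tag{4}$$

*Step 2: decomposing the error.* Let $\Delta=|g_K-f(x)|$. Projection onto an interval satisfies
$$|g_m-f(x)|\le\max\{|g_{m-1}-f(x)|,\ (|S_m-b_m|-w_m)_+\}.\tag{5}$$
Indeed, the projection either moves no further from $f(x)$ or lands on the point of the interval nearest to $f(x)$.

If $k=0$ or $\hat k>k$, all the biases involved vanish and $\Delta\le\max\{O,D\}$. With (4), this proves $R(P,0)\le3$.

Let $k\ge1$, and put $H=|S_k|+w_k$ and $\beta=\max_{j\ge\hat k}|b_j|$. If $\hat k\le k$, then $|g_k-f(x)|\le H$. Iterating (5), once from $k$ and once from $\hat k$, gives
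$$\Delta\le D+\min\{H,\ |S_{\hat k}|+\beta\}.$$
In all cases $\Delta\le D+O+H$. Since $\mathrm E'w_k^2=\ell_kt_k$, Minkowski's inequality yields the displayed bound of Theorem 4(a).

Let $S^*$ equal $S_{\min(\hat k,k)}$ on $\Lambda$ and $S_k$ elsewhere. We also have
$$\Delta\le D+O+|S^*|+w_k\mathbf 1_{\Lambda^c}+\min\{H,\beta\}\mathbf 1_\Lambda .\tag{6}$$

*Step 3: selection does not increase the noise term.* The event $\{\hat k\ge i\}$ says that some $\mathcal M_j$ with $j\ge i-1$ is rejected. Given the inputs, it depends only on $Z_i,\dots,Z_n$. Write
$$S_{\min(\hat k,k)}=\sum_{i\le k}a_i\xi_i\mathbf 1\{\hat k\ge i\}.$$
For $i<i'$, the product of two terms is $a_ia_{i'}\xi_i\xi_{i'}\mathbf 1\{\hat k\ge i'\}$. It has conditional mean zero, because $\xi_i$ is independent of the other factors. Therefore $\mathrm E'(S^*)^2\le\ell_k$.

*Step 4: the selected model has small in-sample bias.* From here on, assume $\nu_k\ge k$ if the variance is unknown. Put $\tau=\log(k+1)$ and $T=C_0\sqrt{k\tau}$, with $C_0$ a large universal constant. We claim that
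$$\Pr{}'(B_{\hat k}>T)\le C/k^2\quad\text{on }\Lambda .\tag{7}$$

Set $u=13\tau$. We may assume $u\le k/16$, since the finitely many other $k$ are covered by enlarging $C$. We may also assume that some $B_j$ exceeds $T$. Let $j<k$ be the largest such index and put $d=k-j$. It suffices to bound the probability that $\mathcal M_j$ is not rejected against $\mathcal M_k$.

By Laurent and Massart (2000, Lemma 1), each of the events
$$\chi_d^2\ge d+2\sqrt{du}+2u\qquad\text{and}\qquad\chi_d^2\le d-2\sqrt{du}$$
has probability at most $e^{-u}$, for any number $d$ of degrees of freedom. On $\Lambda$ we have $q_k\le(k+1)^4$, so the level of the test is at least $2e^{-u}$. Its critical value is therefore at most
$$\frac{d+2\sqrt{du}+2u}{1-2\sqrt{u/k}}\le d+C\sqrt{ku}.$$

Write $\mathrm{RSS}_j-\mathrm{RSS}_k=B_j+2\sum\theta_i\xi_i+\sum\xi_i^2$, with sums over $j<i\le k$. With probability at least $1-3e^{-u}$, we have both $\hat\sigma_k^2\le1+C\sqrt{u/k}$ and
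$$\mathrm{RSS}_j-\mathrm{RSS}_k\ge B_j-2\sqrt{2B_ju}+d-2\sqrt{du}\ge d+B_j/2-C\sqrt{ku}.$$
Since $B_j>T$ and $d\le k$, the test then rejects if $C_0$ is large enough. This proves (7).

*Step 5: the extra-sample bias.* On $\Lambda$ we have $t_k\le C\tau$. For unknown variance this follows from $t_k\le2q_k^{2/\nu_k}\log q_k$ and $\nu_k\ge k$. Hence $\mathrm E'H^4\le C\ell_k^2\tau^2$ on $\Lambda$.

If $B_{\hat k}\le T$, then $\beta\le\beta_T$. Consequently,
$$\mathrm E[\min\{H,\beta\}^2;\Lambda]\le\mathrm E[H^2;\Lambda,\,B_{\hat k}>T]+\mathrm E[H^2;\Lambda\cap\mathcal E]+\mathrm E[\beta_T^2;\Lambda\setminus\mathcal E].$$
By conditional Cauchy–Schwarz and (7), the first term is at most $C\tau k^{-1}\mathrm E[\ell_k;\Lambda]$. By (1), this is at most $C\lambda\tau/n$. Since $\mathcal E$ depends only on the inputs, Lemma 8 bounds the second term by $C\lambda^2\tau/n$. It bounds the third by $C\lambda^2\sqrt k\,\tau^{5/2}/n$.

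Applying Minkowski's inequality to (6) now proves (2). ∎

**Proof of Corollary 2.** Take $\lambda=k^{1/5}$. The last term of (2) is then $o(\sqrt k)$, while $\mathrm E\kappa_k\ge k$. On $\{\ell_k>\lambda\}$ we have $k+1\le(1+\ell_k)^5$, so $t_k\le32\log(1+\ell_k)$. This proves (a).

Since $\log(1+s)/s$ is decreasing,
$$\mathrm E[\kappa_kt_k;\ell_k>\lambda]\le32\,\frac{\log(1+\lambda)}\lambda\,n\mathrm E\ell_k^2 .$$
This proves (c).

For (b), square (2) and use $t_k\le2\log(1+\ell_k)+6\log(k+1)$. This gives
$$R(P,f)\le(2+\epsilon/2)\Psi_k+C_{k,\epsilon}\mathrm E\kappa_k .$$
Splitting at $\ell_k=s$ and using (1) shows that $\mathrm E\kappa_k\le(1+s)k+\Psi_k/\log(1+s)$. Take $s$ large. ∎

### B LOWER BOUNDS

For $A>1$, define $P_{A,p}$ as follows. The $k$th entry equals $A$ with probability $p$, and $1$ otherwise. The other entries are standard Gaussian, and all entries are independent. Assumption 1 holds.

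Let $V$ be the $k$th column of $X$, and $v$ the $k$th entry of $x$. Let $G$ be the event that $V=(1,\dots,1)^\top$ and $v=A$. Its probability is $\pi=p(1-p)^n$. The law of the data given $G$ does not depend on $p$.

**Lemma 9.** *Fix $n\ge k+4$. As $A\to\infty$, uniformly in $p$,*
$$\mathrm E\kappa_k=O(1)+(\rho+o(1))\pi A^2,\qquad\Psi_k=O(1)+(\rho+o(1))\pi A^2\log A^2 .$$
*For each $\alpha\in[1,2]$, also $\mathrm E\kappa_k^\alpha=O(1)+\Theta(\pi A^{2\alpha})$.*

**Proof.** Let $Q$ project onto the orthogonal complement of the first $k-1$ columns. Put $U=\|QV\|^2/\|V\|^2$ and $\eta=v/\|V\|$. The span of a standard Gaussian matrix is uniformly distributed and independent of its Gram matrix. So $\eta$, $U$ and $\ell_{k-1}$ are independent, and
$$U\sim\mathrm{Beta}\Big(\frac{n-k+1}2,\frac{k-1}2\Big),\qquad\ell_{k-1}\sim\frac{\chi^2_{k-1}}{\chi^2_{n-k+2}},$$
with independent numerator and denominator. For $k=1$, read $U=1$ and $\ell_0=0$. It follows that $\mathrm EU^{-1}=\rho$, and that $U^{-1}$ and $\ell_{k-1}$ have finite second moments.

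Let $\hat v$ be the least squares prediction of $v$ from the first $k-1$ entries. Then
$$\ell_k=\ell_{k-1}+(v-\hat v)^2/\|QV\|^2,\qquad\hat v^2\le\ell_{k-1}\|V\|^2 .$$
The triangle inequality in $\mathbb R^2$ gives
$$\big|\sqrt{\ell_k}-\eta/\sqrt U\big|\le\sqrt{2\ell_{k-1}/U}.\tag{8}$$
Outside $G$ we have $\eta\le1$, so that event contributes $O(1)$ to each expectation. Given $G$ we have $\eta^2=A^2/n$. There $\kappa_k/A^2\to1/U$, dominated by a square-integrable variable. Dominated convergence proves the claims. ∎

The next lemma is a form of the trade-off of Bickel (1983).

**Lemma 10.** *There is a universal function $\gamma$, with $\gamma(\epsilon)=(2-o(1))\log(1/\epsilon)$ as $\epsilon\to0$, such that the following holds. If $\mathrm E[n\hat y^2\mid G]\le\epsilon A^2$ under $f=0$, then*
$$\sup_{f\in\mathcal M_k}R(P_{A,p},f)\ge\pi A^2\gamma(\epsilon).$$

**Proof.** Condition on $G$ and put $W=\sqrt n\,\hat y/A$. For $f(x)=sv/\sqrt n$, the scaled loss is $A^2(W-s)^2$. The likelihood ratio against $f=0$ is that of $\mathcal N(s,1)$ against $\mathcal N(0,1)$.

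Under $f=0$, the event $|W|>1$ has probability at most $\epsilon$. Let $z$ be the upper $\epsilon$-quantile of the standard Gaussian, and for small $\epsilon$ take $s=z-\sqrt z$. By the Neyman–Pearson lemma, under $f$ we have $\Pr(|W|\le1)\ge\Pr(\xi\le\sqrt z)$. So we may take $\gamma(\epsilon)=(s-1)^2\Pr(\xi\le\sqrt z)$ for small $\epsilon$, and $\gamma=0$ otherwise. Finally, $z^2\sim2\log(1/\epsilon)$. ∎

**Proof of Theorem 3.** (a) Let $M=\sup_PR(P,0)$. Applying this bound to $P_{A,1/2}$ gives $\mathrm E[n\hat y^2\mid G]\le2^{n+1}M$ under $f=0$. The method does not use $P$, so the same inequality holds for every $p$.

Now take $p=A^{-2}$ and let $A\to\infty$. Then $\pi A^2\to1$. By Lemma 9, $\mathrm E\kappa_k=O(1)$ and $\Psi_k=(\rho+o(1))\log A^2$. By Lemma 10, the worst-case risk is at least $(2-o(1))\log A^2$.

With $n'$ additional inputs, apply Lemma 10 on the part of $G$ where their $k$th entries all equal 1. This multiplies $\epsilon$ by $2^{n'}$, and multiplies $\pi$ by a factor tending to 1.

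(b) Suppose the method exists. The case $k=0$ gives $R(P,0)\le M$. Fix a large $k=K$, take $p=1/n$ and $A^2=nk/16$, and let $n\to\infty$. Then $\pi A^2\ge k/64$. By Lemma 10, the worst-case risk is at least $(k/64)\gamma(64M/k)$, which has order $k\log k$.

On the other hand, $\eta^2\le v^2/n\le k/16$. By (8), for large $n$,
$$\mathrm E\kappa_k\le2\rho\big(\mathrm Ev^2+2n\mathrm E\ell_{k-1}\big)\le5k .$$
Again by (8), $\ell_k>k$ forces $U<1/2$ or $\ell_{k-1}>1/16$. These events have probability exponentially small in $n$, while each fixed moment of $\ell_k$ is eventually bounded. So $\mathrm E[\kappa_kt_k;\ell_k>k]\to0$. The assumed bound is then at most $M(2+5k)$, a contradiction for large $k$. ∎

**Proof of Theorem 4(b).** Put $\nu=n-k$. The constants $c_1,c_2,\dots$ may depend on $n$, $k$ and the method, but not on $A$ or $s$. Choose $\omega$ so that the event
$$G'=G\cap\big\{\|X_{[k]}\|_{\mathrm{op}}^2\le\omega,\ \det(X_{[k]}^\top X_{[k]})\ge1/\omega\big\}$$
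has probability at least $1/2$ given $G$. For $s\ge1$, compare two laws conditional on $G'$:

- Under $\Pr_0$, we have $f=0$ and $\sigma^2=1+s^2\omega$.
- Under $\Pr_1$, we have $\sigma=1$, and the $k$ coefficients of $f$ are independent $\mathcal N(0,s^2)$.

Given the inputs, the outputs are centred Gaussian under both laws. Their covariance matrices satisfy $I+s^2X_{[k]}X_{[k]}^\top\preceq(1+s^2\omega)I$. The ratio of the density of the data under $\Pr_1$ to that under $\Pr_0$ is thus at most
$$(1+s^2\omega)^{n/2}s^{-k}\sqrt\omega\le c_1s^\nu .$$

The risk bound at $P_{A,1/2}$ and Markov's inequality give $\Pr_0(|\hat y|>sA/2)\le c_2/A^2$. Take $s=c_3A^{2/\nu}$ with $c_3$ small and $A$ large. Then $\Pr_1(|\hat y|>sA/2)\le0.1$.

Under $\Pr_1$ and given the inputs, $f(x)$ is centred Gaussian with variance at least $s^2A^2$. So $\Pr_1(|f(x)|\ge sA)\ge0.3$. The error is therefore at least $sA/2$ with probability at least $0.2$.

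These conditional statements do not depend on $p$. Hence $\sup_fR(P_{A,p},f)\ge c_4\pi A^{2+4/\nu}$. Take $p=A^{-2}$ and apply Lemma 9 with $\alpha=1+2/\nu$. ∎

### C THE REMAINING PROPOSITIONS

**Proof of Proposition 5.** We have $\mathrm E\kappa_m/m\ge1$. By (1), the new $q_m$ satisfies
$$\mathrm E[\ell_m/q_m]\le(m+1)^{-3}\Big(\frac m{n+1}+\frac mn\Big).$$
So (3) holds, and with it Theorem 1. The new $t_k$ is no larger than the old one, so Corollary 2 also holds. The two additional upper bounds follow from (2), using $t_k\le2\log(8k^2\mathrm E\kappa_k)$ and $k\le\mathrm E\kappa_k$.

For the converse, take $P_{A,1/2}$ with $A\to\infty$. Apply Lemma 10 with $\epsilon=\sup_PR(P,0)/(\pi A^2)$, and then Lemma 9. ∎

**Proof of Proposition 6.** Let $P_0=P_{A,0}$, which does not depend on $A$. By (8), it has $\mathrm E\kappa_k^2<\infty$. Suppose that $M=\sup_PR(P,0)$ is finite.

Given $G$, the training data are distributed as under $P_0$. The entries of $x$ other than $v$ are centred and independent of $\hat\mu$. So the bound at $P_{A,1/2}$ implies
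$$2^{-n-1}nA^2\,\mathrm E_{P_0,\,f=0}[\hat\mu_k^2]\le M\qquad\text{for every }A .$$
Hence $\hat\mu_k=0$ almost surely under $P_0$ and $f=0$. By absolute continuity, the same holds under $P_0$ for every $f$. For $f(x)=\theta v$, the risk is then at least $n\theta^2$, which is unbounded. ∎

**Proof of Proposition 7.** This is the distribution $P_{A,p}$ with $k=K=1$, $A^2=nL$ and $p=1/n$. We have $\kappa_1\le x^2$, with equality on the event $G_0$ that all training inputs equal 1. Also $\Pr(G_0)\ge1/4$ and $L\le\mathrm Ex^2\le2L$. This gives the bounds on $\mathrm E\kappa_1$.

Since $\ell_1\le L$, the last row follows from Theorem 1 and Corollary 2(a). The final claim follows from Lemma 10, with $\pi A^2\ge L/4$ and $\epsilon=12/L$.

AIC selects $\mathcal M_1$ when $Z_1^2>2$. Its error is at most $|a_1|(|\xi_1|+\sqrt2)$, which gives the upper bound. Its risk at $f=0$ is $\mathrm E\kappa_1\cdot\mathrm E[\xi^2;\xi^2>2]\ge L/10$.

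XAIC and FAIC select $\mathcal M_1$ when $Z_1^2>1+\kappa$, each with its own version of $\kappa$. In both cases the risk at $f=0$ is $\mathrm E[\kappa\xi_1^2;\xi_1^2>1+\kappa]\le\mathrm E\xi_1^4=3$.

Now let $f(x)=\theta x$ with $\sqrt n\,\theta\ge1$. On $G_0$ we have $Z_1^2\le n\theta^2$ whenever $\xi_1\in[-2,0]$, an event of probability above $0.47$.

- If $n\theta^2=L$, then XAIC predicts 0 on these events. Its risk is at least $\frac14(0.47)L\,\mathrm Ex^2\ge L^2/10$.
- If $\theta^2=L$, then FAIC predicts 0 on these events at $x=\sqrt{nL}$. Its risk is at least $\frac1{4n}(0.47)n^2L^2\ge nL^2/10$. ∎
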